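# Online Monotone Games Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Online monotone games, introduced by Gemp and Mahadevan (2017), score a group of learning agents by a path integral called *auto*-welfare. The *two-step* regret is the auto-welfare of the best fixed strategy minus that of the learners, with each round measured from the previous strategy. It was known to be $O(\sqrt T)$ when the game maps have bounded first and second derivatives. We remove this assumption. For arbitrary bounded monotone maps, we obtain optimal, dimension-free $O(\sqrt T)$ one-step and two-step regret, using either two evaluations of the map per round or one evaluation and a coin flip.

We also show that such an extra resource is necessary. For deterministic learners with one evaluation, the minimax two-step regret in every dimension $n\ge2$ has order $\sqrt T+\min\{(\kappa T\ln T)^{1/3},\sqrt{T\ln T}\}$, where $\kappa$ is the normalized Lipschitz constant. Without smoothness, it is $(\frac12+o(1))\sqrt{T\ln T}$ as $n,T\to\infty$, and heavy-ball momentum attains the constant.

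## 1 Introduction

A recurring question in algorithmic game theory is whether agents who follow simple learning rules also perform well as a group. In a *monotone game*, the players' subgradients, stacked into one vector, form a monotone map. Gemp and Mahadevan (2017) proposed to measure group performance by *auto*-welfare, the negative integral of this map along the segment from a reference strategy to the strategy played. They allowed an adversary to replace the game in every round.

Integrals of monotone maps depend on the path, so there are two notions of regret. *One-step* regret integrates directly from a baseline to the learner's strategy. *Two-step* regret subtracts the learner's auto-welfare from the baseline's. It is therefore regret in the usual sense, for a loss that may be non-convex.

The main result of Gemp and Mahadevan is that gradient descent keeps both regrets at $O(\sqrt T)$ when the reference is the previous strategy. The one-step half of this result is optimal up to a constant. The two-step half rests on Stokes' theorem. It grows with the derivatives of the map and says nothing about games whose costs have kinks.

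In this work we determine how two-step regret depends on smoothness. We contribute

- path integral bounds that replace Stokes' theorem,
- algorithms with $O(\sqrt T)$ regret of both kinds for all bounded monotone maps,
- the minimax rate for deterministic one-evaluation learners at every level of smoothness,
- and the exact dimension-free leading constant in the nonsmooth case.

## 2 Technical Background

All norms are Euclidean. The strategy set $\mathcal X\subseteq\{x\in\mathbb R^n:\|x\|\le B\}$ is closed, convex, and contains the origin. We write $\Pi$ for the projection onto $\mathcal X$. A map $F:\mathcal X\to\mathbb R^n$ is *monotone* if $\langle F(a)-F(b),a-b\rangle\ge0$ for all $a,b$. We do not assume continuity, so set-valued maps are covered by fixing any selection. We call $F$ *$\beta$-Lipschitz* if $\|F(a)-F(b)\|\le\beta\|a-b\|$.

The straight-line path integral is
$$\int_a^bF=\int_0^1\langle F(a+s(b-a)),b-a\rangle\,ds.$$
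For monotone $F$ the integrand is nondecreasing in $s$. Hence the integral exists and obeys the following bound (Romano et al. 1993).

**Lemma 1** (Path Integral Bound). $\langle F(a),b-a\rangle\le\int_a^bF\le\langle F(b),b-a\rangle$.

In online monotone optimization (OMO), the learner predicts $x_t\in\mathcal X$ in rounds $t=1,\dots,T$, where $T\ge2$. It then faces a monotone map $F_t$ and a reference vector $o_t\in\mathcal X$. Up to a constant, its loss is $\int_{o_t}^{x_t}F_t$, the negative of auto-welfare. We assume
$$\sup_{x\in\mathcal X}\|F_t(x)\|\le L_t,\qquad\sum_{t=1}^TL_t^2\le L^2T,$$
for some non-random numbers $L_t$. Unless stated otherwise, $o_t=x_{t-1}$, with $x_t=x_1$ for $t\le0$. Define
$$r(F;o,x,u)=\int_o^xF-\int_o^uF,$$
$$\mathrm{regret}_1=\sup_{u\in\mathcal X}\sum_{t=1}^T\int_u^{x_t}F_t,\qquad\mathrm{regret}_2=\sup_{u\in\mathcal X}\sum_{t=1}^Tr(F_t;o_t,x_t,u).$$

For any vectors $z_t$ with $\|z_t\|\le L_t$, the iteration $x_1=0$, $x_{t+1}=\Pi(x_t-\eta z_t)$ satisfies (Zinkevich 2003)
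$$\sum_{t=1}^T\langle z_t,x_t-u\rangle\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2\qquad\text{for all }u\in\mathcal X.\tag{1}$$
This follows by squaring and summing $\|x_{t+1}-u\|\le\|x_t-\eta z_t-u\|$. The choice $z_t=F_t(x_t)$ gives the projected form of Online Monotone Descent (OMoD).

Gemp and Mahadevan (2017, Section 3.2) take $\eta=B/(L\sqrt{2T})$. Summed over the rounds, their bounds read
$$\mathrm{regret}_1\le BL\sqrt{2T},\qquad\mathrm{regret}_2\le BL\sqrt{2T}+2B^2\sqrt{(\beta^2+L\gamma)T},\tag{2}$$
where $\beta$ and $\gamma$ bound the first and second derivatives of each $F_t$. Put $\kappa=\beta B/L$. Even after bounding the curl by $2\beta$ and retuning $\eta$, their argument gives only $O(BL\sqrt{(1+\kappa)T})$.

For constant maps, both regrets reduce to linear regret. Constant maps with random signs therefore force every learner on the ball, randomized or not, to suffer $\Omega(BL\sqrt T)$.

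## 3 Two-Step Regret & Smoothness

### 3.1 Bounds for Path Integrals

Two-step regret involves the segment from $u$ to $o_t$, while the learner evaluates the map at $x_t$, slightly off that segment. Our first tool bounds an integral using a value taken off the path (see Appendix A.1).

**Lemma 2** (Blended Bound). *Let $F$ be monotone with $\|F\|\le L$. For all $a,b,u\in\mathcal X$ and $\theta\in(0,1]$,*
$$\int_u^aF\le\langle\theta F(a)+(1-\theta)F(b),\,a-u\rangle+\big(\langle F(b),b-a\rangle+L\|b-a\|\big)\ln\frac1\theta.$$

Let $\delta=\|x-o\|$, $z=F(x)$, and $\bar z=\frac12(F(o)+F(x))$. Lemmas 1 and 2 give
$$\max\Big\{\int_u^xF,\ r(F;o,x,u)\Big\}\le\langle\bar z,x-u\rangle+\tfrac52L\delta,\tag{3}$$
$$r(F;o,x,u)\le\langle z,x-u\rangle+\big(\langle z,x-o\rangle+L\delta\big)\ln\tfrac1\theta+4BL\theta.\tag{4}$$
Thus the single vector $\bar z$ linearizes both regrets with error $O(L\delta)$. Using $z$ alone costs a logarithm. For Lipschitz maps, the logarithm moves to a second-order term (see Appendix A.2).

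**Lemma 3** (Second-Order Bound). *If $F$ is also $\beta$-Lipschitz, then for all $\theta\in(0,1]$,*
$$r(F;o,x,u)\le\langle z,x-u\rangle+7L\delta+2\beta\delta^2\ln\tfrac1\theta+4BL\theta.$$

In the Stokes bound, $\beta$ multiplies the area of the triangle $o,x,u$, which can be of order $B\delta$. Here it multiplies $\delta^2$.

### 3.2 Derivation of No-Regret Algorithms

Inequality (3) suggests descending along the average of two evaluations.

---
**Algorithm 1** Trapezoidal Descent

input: a learning rate $\eta>0$
$x_1=0$
**for all** $t=1,2,\dots$ **do**
  $x_{t+1}=\Pi\big(x_t-\frac\eta2(F_t(x_t)+F_t(o_t))\big)$
**end for**

---

**Theorem 1.** *For arbitrary reference vectors, Algorithm 1 satisfies*
$$\max\{\mathrm{regret}_1,\mathrm{regret}_2\}\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2+\frac52\sum_{t=1}^TL_t\|x_t-o_t\|.$$
*If each $o_t$ lies in the convex hull of $x_{t-k},\dots,x_t$ and $\eta=B/(L\sqrt{(1+5k)T})$, both regrets are at most $BL\sqrt{(1+5k)T}$. In particular, for $o_t=x_{t-1}$,*
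$$\max\{\mathrm{regret}_1,\mathrm{regret}_2\}\le BL\sqrt{6T}.$$

The proof is in Appendix A.3. The OMO protocol reveals $F_t$, so the second evaluation is permitted. Still, agents in a real game may see gradients only at the strategy they play. We call a learner *one-point* if it observes only $F_t(x_t)$. Such a learner can imitate Algorithm 1 by sometimes standing still (see Appendix A.4).

---
**Algorithm 2** Sticky Descent

input: a learning rate $\eta>0$
$x_0=w_1=0$
**for all** $t=1,2,\dots$ **do**
  predict $x_t=x_{t-1}$ or $x_t=w_t$, each with probability $\frac12$
  $w_{t+1}=\Pi(w_t-\eta F_t(x_t))$
**end for**

---

**Theorem 2.** *Allow $F_t$ to depend on all coin flips before round $t$. With $\eta=B/(3L\sqrt T)$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{regret}_1]\le2BL\sqrt T,\qquad\mathbb E[\mathrm{regret}_2]\le4BL\sqrt T.$$

### 3.3 Minimax Regret of Deterministic One-Point Learners

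OMoD and its mirror descent variants are deterministic and one-point. We now characterize this whole class of learners.

Let $\mathcal X$ be the ball of radius $B$. Let $\mathcal V(n,T,\kappa)$ be the infimum, over deterministic one-point learners, of the worst-case two-step regret against monotone $\beta$-Lipschitz maps with $\|F_t\|\le L$. The learner knows all parameters. The value $\kappa=\infty$ means that no continuity is required.

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $n\ge2$, $T\ge2$, and $\kappa\in[0,\infty]$,*
$$c\,\Psi\le\frac{\mathcal V(n,T,\kappa)}{BL}\le13\,\Psi,\qquad\Psi=\sqrt T+\min\big\{(\kappa T\ln T)^{1/3},\sqrt{T\ln T}\big\}.$$

See Appendices A.5–A.8 for the proof. The condition $n\ge2$ is necessary, because monotone maps on a line are conservative.

By Theorem 3, smoothness has no effect on the rate until $\kappa$ reaches order $\sqrt T/\ln T$. The proof also shows that OMoD, with the learning rate used in (2), satisfies
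$$\mathrm{regret}_2\le11BL\sqrt T+\tfrac12\beta B^2\ln T.\tag{5}$$
The coefficient of $\beta$ thus falls from order $\sqrt T$ to order $\ln T$, and $\gamma$ disappears.

For nonsmooth maps we can identify the leading constant. The term $\langle z,x-o\rangle$ in (4) is negative when the last move was a descent direction for the new map. Momentum lets the learner exploit this sign.

---
**Algorithm 3** Heavy-Ball Descent

input: scalars $\eta,\mu>0$
$x_0=x_1=0$
**for all** $t=1,2,\dots$ **do**
  $x_{t+1}=\Pi\Big(x_t+\dfrac{\mu(x_t-x_{t-1})-\eta F_t(x_t)}{\mu+1}\Big)$
**end for**

---

**Theorem 4.** *Let $\sigma=\frac12\sqrt{\ln T}$, $\mu=2\sigma^2/(1+\sigma)$, and $\eta=B/((1+\sigma)L\sqrt T)$. Without any smoothness, Algorithm 3 satisfies*
$$\mathrm{regret}_2\le\tfrac12BL\sqrt{T\ln T}+5BL\sqrt T.$$
*The constant $\frac12$ is optimal: as $\min\{n,T\}\to\infty$,*
$$\mathcal V(n,T,\infty)=\big(\tfrac12+o(1)\big)BL\sqrt{T\ln T}.$$

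The proof is in Appendices A.6 and A.9. The lower bounds in Theorems 3 and 4 use a truncation of the planar monotone map $(s,y)\mapsto(-y^2/s,\,y)$. We place it so that it vanishes at $x_t$, which hides it from the learner. It nevertheless adds regret of order $\delta\ln(1/\delta)$ to a move of length $\delta$.

### 3.4 Summary

Table 1 collects the rates. In online convex optimization, deterministic one-point gradient descent is already minimax optimal. For two-step regret in nonsmooth monotone games, randomization or a second evaluation saves a factor of order $\sqrt{\ln T}$.

| Learner | Smoothness | Order of minimax $\mathrm{regret}_2/(BL)$ |
|---|---|---|
| Deterministic, two evaluations | any | $\sqrt T$ |
| Randomized, one-point | any | $\sqrt T$ |
| Deterministic, one-point | $\kappa\le\sqrt T/\ln T$ | $\sqrt T$ |
| Deterministic, one-point | $\sqrt T/\ln T\le\kappa\le\sqrt{T\ln T}$ | $(\kappa T\ln T)^{1/3}$ |
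| Deterministic, one-point | $\kappa\ge\sqrt{T\ln T}$ | $\sqrt{T\ln T}$ |

Table 1: Matching upper and lower bounds on the ball, for $n\ge2$ and $o_t=x_{t-1}$.

## 4 Background and Related Work

The closest work is that of Gemp and Mahadevan (2016; 2017), who introduced OMO and both regrets. The bounds (2) are theirs. Meng and Liu (2021) reformulate OMO without loss functions and bound generalized static and dynamic regrets through linear surrogates. Related linearized objectives appear in online saddle point problems (Ho-Nguyen and Kılınç-Karzan 2017) and online variational inequalities (Vyas and Bullins 2026). Cai and Zheng (2023) combine optimal individual regret with optimal convergence in a fixed smooth monotone game. Linear regret alone cannot control two-step regret: OMoD has linear regret $O(\sqrt T)$ and is still subject to Theorem 3. We know of no earlier published two-step guarantee for nonsmooth maps.

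Several of our techniques have earlier sources.

- Choosing loss vectors orthogonal to the learner's play is due to Abernethy et al. (2008). Chen et al. (2020) and Wang et al. (2021) combine this with phases that end when the learner moves. In their problems a movement budget is imposed, whereas here the cost of movement comes from the maps themselves.
- Completing an instance after the interaction is the resisting oracle method of Nemirovski and Yudin (1983).
- Algorithm 3 is a projected form of Polyak's (1964) method. The auxiliary sequence in its analysis comes from Ghadimi, Feyzmahdavian, and Johansson (2015), and the treatment of the projection from Tao et al. (2021).
- Randomly repeating a decision is a familiar way to reduce switching (Kalai and Vempala 2005). Algorithm 2 uses it to sample the map at the reference vector.

## 5 Applications

### 5.1 Resource Allocation

In linear resource allocation, $N\ge2$ users submit bids $x\in[\epsilon,1]^N$. The game map is $F_i(x)=\alpha_i-b(s-x_i)/s^2$, where $s=\sum_jx_j$ and $b>0$. It is monotone (Gemp and Mahadevan 2017, Appendix A.10).

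Fix $N$, and let the coefficients vary over time in a fixed compact subset of $(0,\infty)$. Then $L$ has order $1/\epsilon$ and $\beta$ has order $1/\epsilon^2$. After translating the domain to contain the origin, (2) gives two-step regret $O(\sqrt T/\epsilon^2)$. Theorems 1 and 2 give $O(\sqrt T/\epsilon)$. They continue to apply if bids carry convex piecewise linear fees, which make the map discontinuous. Since the domain is a product, each user can run its own coordinate of the update, with a shared coin in Algorithm 2.

### 5.2 Drifting Baselines

Gemp and Mahadevan (2017) list dynamic regret as future work. Replace $u$ by a sequence $u_t\in\mathcal X$ with $\sum_t\|u_{t+1}-u_t\|\le P$. For $x\in\mathcal X$,
$$\|x-u_{t+1}\|^2-\|x-u_t\|^2\le4B\|u_{t+1}-u_t\|,$$
so (1) holds with $B^2+4BP$ in place of $B^2$. Inequality (3) holds round by round. Hence Algorithm 1, tuned to $P$, has dynamic one-step and two-step regret at most $L\sqrt{6(B^2+4BP)T}$. This order is optimal already for convex losses (Zhang, Lu, and Zhou 2018).

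## 6 Conclusion & Future Work

Boundedness and monotonicity suffice for $O(\sqrt T)$ auto-welfare regret measured from the previous strategy. Smoothness affects this rate only for learners that are both deterministic and one-point, and Theorem 3 gives its effect up to constants.

Two questions remain. We have determined the order of the nonsmooth minimax regret in every dimension, but its leading constant only as the dimension grows. We have also not shown that the dependence on $k$ in Theorem 1 is optimal.

## A Appendix

Throughout, $\Delta_t=x_t-x_{t-1}$, $\delta_t=\|\Delta_t\|$, and $z_t=F_t(x_t)$. Set $L_t=0$ for $t\le0$. By Cauchy–Schwarz,
$$\sum_tL_t\le LT,\qquad\sum_tL_tL_{t-j}\le L^2T\quad(j\ge0).\tag{6}$$

### A.1 Lemma 2: The Blended Bound

*Proof.* Let $y(s)=a+s(u-a)$, so that $\int_u^aF=\int_0^1\langle F(y(s)),a-u\rangle\,ds$. Monotonicity between $y(s)$ and $a$ gives
$$\langle F(y(s)),a-u\rangle\le\langle F(a),a-u\rangle.$$
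Since $b-y(s)=(b-a)+s(a-u)$, monotonicity between $y(s)$ and $b$ gives, for $s>0$,
$$\langle F(y(s)),a-u\rangle\le\langle F(b),a-u\rangle+\frac1s\langle F(b)-F(y(s)),b-a\rangle.$$
The last inner product is at most $\langle F(b),b-a\rangle+L\|b-a\|$. Integrate the first bound over $[0,\theta]$ and the second over $[\theta,1]$. $\square$

*Proof of (3) and (4).* Lemma 2 with $(a,b,\theta)=(x,o,\frac12)$ gives
$$\int_u^xF\le\langle\bar z,x-u\rangle+(2\ln2)L\delta.$$
By Lemma 1,
$$r(F;o,x,u)\le\langle z,x-o\rangle+\int_u^oF.\tag{7}$$
Lemma 2 with $(a,b,\theta)=(o,x,\frac12)$ bounds the right side by
$$\langle\bar z,x-u\rangle+\langle z-\bar z,x-o\rangle+(2\ln2)L\delta.$$
Since $\|z-\bar z\|\le L$ and $1+2\ln2<\frac52$, this proves (3).

For (4), apply Lemma 2 in (7) with $(a,b)=(o,x)$ and general $\theta$, and use $\theta\langle F(o)-z,o-u\rangle\le4BL\theta$. $\square$

### A.2 Lemma 3: The Second-Order Bound

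*Proof.* Put $v=u-o$, $\Delta=x-o$, $y(s)=o+sv$, and $\phi(s)=\langle F(y(s)),\Delta\rangle$. By (7),
$$r(F;o,x,u)\le\langle z,x-u\rangle+\int_0^1\langle z-F(y(s)),v\rangle\,ds.$$
The integral over $[0,\theta]$ is at most $4BL\theta$.

Fix $s\in[\theta,1]$ and let $y'=x+\frac s2(u-x)\in\mathcal X$. Then
$$y'-x=\tfrac s2(v-\Delta),\qquad y(s)-y'=\tfrac s2v-(1-\tfrac s2)\Delta,\qquad y'-y(\tfrac s2)=(1-\tfrac s2)\Delta.$$
Apply monotonicity to the first two pairs and the Lipschitz condition to the third:
$$\begin{aligned}
\langle z-F(y'),v\rangle&\le\langle z-F(y'),\Delta\rangle\le2L\delta,\\
\langle F(y')-F(y(s)),v\rangle&\le(\tfrac2s-1)\langle F(y')-F(y(s)),\Delta\rangle\le\tfrac2s\big(\langle F(y'),\Delta\rangle-\phi(s)\big)+2L\delta,\\
\langle F(y'),\Delta\rangle&\le\phi(s/2)+\beta\delta^2.
\end{aligned}$$
Together these give
$$\langle z-F(y(s)),v\rangle\le4L\delta+\frac2s\big(\phi(s/2)-\phi(s)+\beta\delta^2\big).$$
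The $\phi$ terms cancel as in Frullani's integral. Since $|\phi|\le L\delta$,
$$\int_\theta^1\frac{\phi(s/2)-\phi(s)}s\,ds=\int_{\theta/2}^\theta\frac{\phi(s)}s\,ds-\int_{1/2}^1\frac{\phi(s)}s\,ds\le(2\ln2)L\delta.$$
The lemma follows because $4+4\ln2<7$. $\square$

Apart from continuity, the proof uses the Lipschitz condition only in the form $\langle F(a)-F(b),a-b\rangle\le\beta\|a-b\|^2$. For differentiable maps, this restricts the symmetric part of the Jacobian and places no bound on the curl.

### A.3 Theorem 1: Trapezoidal Descent

*Proof.* Sum (3) over the rounds and apply (1) to the vectors $\frac12(F_t(x_t)+F_t(o_t))$. This gives the first claim.

If $o_t$ lies in the convex hull of $x_{t-k},\dots,x_t$, then $\|x_t-o_t\|\le\eta\sum_{j=1}^kL_{t-j}$. By (6), both regrets are at most
$$\frac{B^2}{2\eta}+\frac{(1+5k)\eta L^2T}2.$$
Substituting $\eta$ completes the proof. $\square$

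### A.4 Theorem 2: Sticky Descent

*Proof.* Let $c_t=1$ if the coin selects $x_{t-1}$, and $c_t=0$ otherwise. The distance $D_t=\|w_t-x_{t-1}\|$ is determined before this coin is flipped. We have
$$D_1=0,\qquad\|w_t-x_t\|=c_tD_t,\qquad D_{t+1}\le\eta L_t+c_tD_t.$$
Hence $\mathbb ED_t\le\eta\sum_{j\ge1}2^{1-j}L_{t-j}$, and (6) gives $\sum_tL_t\,\mathbb ED_t\le2\eta L^2T$. Applying (1) to the sequence $w_t$,
$$\mathbb E\sup_u\sum_t\langle z_t,x_t-u\rangle\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2+\sum_tL_t\,\mathbb E[c_tD_t]\le\frac{B^2}{2\eta}+\frac{3\eta L^2T}2=2BL\sqrt T.$$
By Lemma 1, this bounds $\mathbb E[\mathrm{regret}_1]$.

The conditional mean of $z_t$ given the past is $\bar z_t=\frac12(F_t(x_{t-1})+F_t(w_t))$. Inequality (7) and Lemma 2 with $(a,b,\theta)=(x_{t-1},w_t,\frac12)$ give
$$r(F_t;x_{t-1},x_t,u)\le\langle z_t,x_t-u\rangle+\langle\bar z_t-z_t,x_{t-1}-u\rangle+(2\ln2)L_tD_t.$$
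The vectors $z_t-\bar z_t$ are martingale differences of norm at most $L_t$. Therefore $\mathbb E\langle\bar z_t-z_t,x_{t-1}\rangle=0$, and
$$\mathbb E\sup_u\sum_t\langle z_t-\bar z_t,u\rangle\le B\,\mathbb E\Big\|\sum_t(z_t-\bar z_t)\Big\|\le BL\sqrt T.$$
Altogether, $\mathbb E[\mathrm{regret}_2]\le(2+1+\frac43\ln2)BL\sqrt T\le4BL\sqrt T$. $\square$

### A.5 Theorem 3: Upper Bound

*Proof.* OMoD has $\delta_t\le\eta L_{t-1}$. Sum Lemma 3 with $\theta=T^{-1/2}$, and use (1) and (6):
$$\mathrm{regret}_2\le\frac{B^2}{2\eta}+\frac{15}2\eta L^2T+\beta\eta^2L^2T\ln T+4BL\sqrt T.$$
The choice $\eta=B/(L\sqrt{2T})$ gives (5). The choice $\eta=B/(LM)$, where $M=\sqrt T+(\kappa T\ln T)^{1/3}$, gives $\mathrm{regret}_2\le13BLM$. The other branch of the minimum in $\Psi$ follows from the upper bound in Theorem 4, proved next. $\square$

### A.6 Theorem 4: Upper Bound

*Proof.* Define $p_t=x_t+\mu\Delta_t$ and the projection residual
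$$\nu_t=x_t+\frac{\mu\Delta_t-\eta z_t}{\mu+1}-x_{t+1}.$$
Then $p_t-\eta z_t=p_{t+1}+(\mu+1)\nu_t$. Optimality of the projection gives $\langle\nu_t,x_{t+1}-w\rangle\ge0$ for every $w\in\mathcal X$. Taking $w=u$ and $w=x_t$ shows that $\langle\nu_t,p_{t+1}-u\rangle\ge0$. Hence $\|p_{t+1}-u\|\le\|p_t-\eta z_t-u\|$. Since $p_1=0$, the argument for (1) yields
$$\sum_t\langle z_t,x_t-u\rangle+\mu\sum_t\langle z_t,\Delta_t\rangle\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2.\tag{8}$$

Projection is nonexpansive, so
$$(\mu+1)^2\delta_{t+1}^2\le\mu^2\delta_t^2-2\mu\eta\langle z_t,\Delta_t\rangle+\eta^2L_t^2.$$
Sum over $t$, using $\delta_1=0$ and $(\mu+1)^2-\mu^2\ge2\mu$:
$$\sum_t\langle z_t,\Delta_t\rangle\le\frac{\eta L^2T}{2\mu}-\frac1\eta\sum_t\delta_t^2.\tag{9}$$

Let $\Lambda=\frac12\ln T=2\sigma^2$, which exceeds $\mu$. Sum (4) with $\theta=T^{-1/2}$, then apply (8) and $(\Lambda-\mu)$ times (9):
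$$\begin{aligned}
\mathrm{regret}_2&\le\frac{B^2}{2\eta}+\frac{\Lambda}{2\mu}\eta L^2T+\sum_t\Big(\Lambda L_t\delta_t-\frac{\Lambda-\mu}\eta\delta_t^2\Big)+4BL\sqrt T\\
&\le\frac{B^2}{2\eta}+\eta L^2T\Big[\frac\Lambda{2\mu}+\frac{\Lambda^2}{4(\Lambda-\mu)}\Big]+4BL\sqrt T.
\end{aligned}$$
The bracket equals $\frac{1+\sigma}2+\frac{\sigma(1+\sigma)}2=\frac{(1+\sigma)^2}2$. With the stated $\eta$, the right side is $(\sigma+5)BL\sqrt T$. $\square$

### A.7 Monotone Maps Hidden from the Learner

For the lower bounds we rescale so that $B=L=1$ and $\beta=\kappa$.

Let $o,x,u$ be non-collinear points of the unit ball. Put $\delta=\|x-o\|$ and $d=\|u-o\|$. Let $h$ be the distance from $x$ to the line through $o$ and $u$, and let $\ell$ be the line through $o$ and $x$. Computing the area of the triangle in two ways gives the first of the relations
$$hd=\delta\cdot\mathrm{dist}(u,\ell),\qquad\mathrm{dist}(u,\ell)\le d\le2.\tag{10}$$
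Let $e=(u-o)/d$, and write $o=x+ae+he'$ with $e'$ a unit vector orthogonal to $e$. Then $a^2+h^2=\delta^2$. Give each $p\in\mathbb R^n$ the coordinates $s=\langle p-x,e\rangle$ and $y=\langle p-x,e'\rangle$. In these coordinates,
$$x=(0,0),\qquad o=(a,h),\qquad u=(a+d,h).$$

**Lemma 4** (Rotation). *There is a monotone $\frac14$-Lipschitz map $G$ with $G(x)=0$, $\|G\|\le\frac12$ on the unit ball, and $r(G;o,x,u)=hd/4$.*

*Proof.* Take $G(p)=\frac14(-ye+se')$. Its Jacobian is skew-symmetric, and $\|G(p)\|\le\frac14\|p-x\|$. Its integral from $o$ to $x$ is zero, and its integral from $o$ to $u$ is $-hd/4$. $\square$

**Lemma 5** (Fan). *For every $\lambda>0$ and $\tau\in(0,1]$, there is a monotone $3\lambda$-Lipschitz map $G$ with*
$$G(x)=0,\qquad\|G\|\le(1+2\tau)\lambda h,\qquad r(G;o,x,u)\ge\lambda h^2\ln\frac{\tau d}{4\delta}.$$

*Proof.* If $\tau d\le4\delta$, take $G=0$. Otherwise define, on $\mathbb R\times[0,h]$,
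$$\psi(s,y)=\begin{cases}y^2/s,&\tau s>y,\\2\tau y-\tau^2s,&y-h\le\tau s\le y,\\2\tau h+(h-y)^2/s,&\tau s<y-h.\end{cases}$$
The three pieces take values in $[0,\tau y]$, $[\tau y,\tau(y+h)]$, and $[\tau(y+h),2\tau h]$. They agree on their common boundaries, including in the limit at $(0,0)$ and $(0,h)$. So $\psi$ is continuous and $0\le\psi\le2\tau h$.

On each piece, $\nabla\psi=(-w^2,2w)$, where $w$ equals $y/s$, $\tau$, and $(y-h)/s$, respectively. In all cases $0\le w\le\tau$. In particular, $\psi$ is nondecreasing in $y$.

Let $\bar y=\min\{h,\max\{0,y\}\}$ and
$$G(p)=\lambda\big(-\psi(s,\bar y)\,e+\bar y\,e'\big).$$
Then $G(x)=0$ and $\|G\|\le(1+2\tau)\lambda h$.

**$G$ is monotone and Lipschitz.** Away from finitely many lines, its Jacobian in the $(s,y)$ plane is
$$\lambda\begin{pmatrix}w^2&-2w\\0&1\end{pmatrix}\ \text{ if }0<y<h,\qquad\lambda\begin{pmatrix}w^2&0\\0&0\end{pmatrix}\ \text{ otherwise}.$$
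The associated quadratic forms are $\lambda(w\xi_1-\xi_2)^2$ and $\lambda w^2\xi_1^2$. Both matrices have norm at most $\sqrt6\lambda\le3\lambda$. Integrating along a segment that meets the exceptional lines in finitely many points proves both properties for its endpoints. The remaining pairs follow by continuity.

**The regret of $G$.** Direct integration gives
$$\frac{r(G;o,x,u)}\lambda=a\int_0^1\psi(qa,qh)\,dq-\frac{h^2}2+\int_a^{a+d}\psi(s,h)\,ds.$$
If $a\ge0$, the first term is nonnegative. If $a<0$, it is at least $a\int_0^1\psi(qa,h)\,dq=-\int_a^0\psi(s,h)\,ds$. In both cases,
$$\frac{r(G;o,x,u)}\lambda\ge\int_{\max\{a,0\}}^{a+d}\psi(s,h)\,ds-\frac{h^2}2.$$
The interval of integration contains $[\delta/\tau,d/2]$, on which $\psi(s,h)=h^2/s$. The right side is therefore at least $h^2(\ln\frac{\tau d}{2\delta}-\frac12)\ge h^2\ln\frac{\tau d}{4\delta}$. $\square$

**Lemma 6.** *Given a line in $\mathbb R^n$ and an equilateral triangle of height $H$, some vertex is at distance at least $H/2$ from the line.*

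*Proof.* Choose a unit vector $v$ parallel to the triangle's plane and orthogonal to the line. The function $\langle v,\cdot\rangle$ is constant on the line. Its values at the vertices span at least the minimal width of the triangle, which is $H$. $\square$

**The adversary.** Both lower bounds follow the same plan. Fix a deterministic one-point learner, a threshold $\delta_*>0$, and an integer $1\le m\le T$. Call round $t$ *long* if $\delta_t>\delta_*$, and *short* otherwise. Let $J$ be the number of long rounds.

A new *phase* starts at $t=1$, at every long round, and whenever the current phase already has $m$ rounds. Every round of a phase other than its first is thus short. There are at most $1+J+T/m$ phases, so
$$J\le T/m\quad\Longrightarrow\quad\text{there are at most }3T/m\text{ phases}.\tag{11}$$

We answer each prediction $x_t$ with a vector $z_t$ of norm $\frac12$. Write $S_t=\sum_{j\le t}z_j$ and $\hat u=-S_T/\|S_T\|$. Both constructions will have $S_T\ne0$.

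After the last round we choose candidate baselines $u_1,\dots,u_I$ in the unit ball, with mean $\bar u$. For each $i$ and $t$ we choose a monotone $\kappa$-Lipschitz map $G_t^i$ with $G_t^i(x_t)=0$ and $\|G_t^i\|\le\frac12$ on the ball. Maps that we do not specify are zero.

For each $i$, the sequence $F_t^i=z_t+G_t^i$ is admissible. By induction on $t$, the learner makes the same predictions against each of these fixed sequences. Averaging over $i$, its worst-case two-step regret $R$ satisfies
$$R\ge\sum_t\langle z_t,x_t\rangle-\langle S_T,\bar u\rangle+\sum_t\Gamma_t,\qquad\Gamma_t=\frac1I\sum_{i=1}^Ir(G_t^i;x_{t-1},x_t,u_i).\tag{12}$$

### A.8 Theorem 3: Lower Bound

*Proof.* The value $\mathcal V$ is nondecreasing in $\kappa$, and $\Psi$ is constant for large $\kappa$. We may therefore assume that $\kappa$ is finite. Set $\delta_*=T^{-1/4}$ and
$$A=\min\big\{(\kappa\ln T/\sqrt T)^{2/3},\ \ln T\big\},\qquad\text{so that}\quad\Psi=\sqrt T(1+\sqrt A).$$

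**Answers and baselines.** When a phase starts at time $t_0$, choose $z$ with
$$\|z\|=\tfrac12,\qquad\langle z,x_{t_0}\rangle=0,\qquad\langle z,S_{t_0-1}\rangle\ge0.$$
This is possible because $n\ge2$. Answer $z$ throughout the phase. If the phases have lengths $m_1,m_2,\dots$, then
$$\sum_t\langle z_t,x_t\rangle\ge-\frac m2\sum_{t\text{ short}}\delta_t,\qquad\|S_T\|^2\ge\frac14\sum_jm_j^2.\tag{13}$$
Let $u_1,u_2,u_3$ be the vertices of an equilateral triangle with center $\hat u/2$ and circumradius $\frac12$. They lie in the unit ball, and $-\langle S_T,\bar u\rangle=\frac12\|S_T\|$.

**Small $A$.** With $m=1$, every $\langle z_t,x_t\rangle$ is zero. Taking all $G_t^i=0$ gives $R\ge\sqrt T/4$. This proves the claim when $A\le A_0$, for any fixed constant $A_0$.

From now on, assume $A>A_0$ for a sufficiently large universal $A_0$. Then $T>e^{A_0}$ is large and $\kappa\ge\sqrt T/\ln T\ge1$. Put $c_0=1/3000$ and $m=\lfloor c_0A\rfloor$, so that $m\ge\max\{1,c_0A/2\}$.

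**The cost of moving.** Suppose $\delta_t>0$. The triangle has height $\frac34$, so by Lemma 6 some $u_i$ is at distance at least $\frac13$ from the line through $x_{t-1}$ and $x_t$. For this $u_i$, (10) gives
$$d\ge\tfrac13,\qquad hd\ge\delta_t/3,\qquad h\ge\delta_t/6.$$
If $t$ is long, take $G_t^i$ from Lemma 4. Then $\Gamma_t\ge\delta_*/36$.

If $t$ is short, take $G_t^i$ from Lemma 5 with $\tau=1$ and $\lambda=\min\{\kappa/3,1/(6h)\}$. For large $T$ we have $\ln(T^{1/4}/12)\ge\frac18\ln T$, so
$$\Gamma_t\ge\frac13\min\Big\{\frac{\kappa\delta_t^2}{108},\frac{\delta_t}{36}\Big\}\frac{\ln T}8\ge c_0\ln T\cdot\min\{\kappa\delta_t^2,\delta_t\}.$$
Consequently, every short round satisfies
$$\Gamma_t-\frac m2\delta_t\ge-\frac{m^2}{16c_0\kappa\ln T}.$$
Indeed, if the last minimum is $\delta_t$, the left side is nonnegative because $m\le c_0\ln T$. Otherwise the bound follows by minimizing a quadratic in $\delta_t$.

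**Conclusion.** Since $m^{3/2}\le c_0^{3/2}\kappa\ln T/\sqrt T$, these deficits total at most $\sqrt{mT}/16$. By (12) and (13),
$$R\ge\frac12\|S_T\|+\frac J{36T^{1/4}}-\frac{\sqrt{mT}}{16}.$$
If $J\le T/m$, then (11), (13), and Cauchy–Schwarz give $\|S_T\|^2\ge mT/12$. The first term is then at least $\sqrt{mT}/8$.

If $J>T/m$, the second term exceeds $T^{3/4}/(36m)$. This is at least $\sqrt{mT}/8$, because $m\le\ln T$ and $T$ is large.

In both cases $R\ge\sqrt{mT}/16$, which is at least a universal constant times $\Psi$. $\square$

### A.9 Theorem 4: Lower Bound

*Proof.* Fix $\epsilon\in(0,\frac1{20}]$. Let $I=\lceil1/\epsilon\rceil$ and $K=\lceil\epsilon^{-4}\rceil$, and assume $n\ge I+6K$. Fix mutually orthogonal six-dimensional subspaces $E_1,\dots,E_K$, with orthogonal projections $P_1,\dots,P_K$. Fix also orthonormal vectors $b_1,\dots,b_I$ orthogonal to all these subspaces. Set
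$$\delta_*=T^{-1/2+\epsilon},\qquad m=\lceil\ln^2T\rceil,\qquad\Lambda=\tfrac12(1-12\epsilon)\ln T,\qquad\rho=1-1/\Lambda.$$
Throughout, $T$ is sufficiently large in terms of $\epsilon$ alone.

**Answers.** When a phase starts at time $t_0$, pick $j$ minimizing $\|P_jS_{t_0-1}\|$. Let $E$ be the subspace of $E_j$ orthogonal to $S_{t_0-1}$ and $x_{t_0}$. It has dimension at least four. Choose any $z_{t_0}\in E$ of norm $\frac12$. In later rounds of the phase, answer
$$z_t=\rho z_{t-1}+\xi_t,\qquad\|\xi_t\|=\tfrac12\sqrt{1-\rho^2},$$
where $\xi_t\in E$ is orthogonal to the three vectors $z_{t-1}$, $x_{t-1}$, and $z_{t_0}+\dots+z_{t-1}$. All answers in the phase lie in $E$ and have norm $\frac12$.

**The learner's linear loss.** We have $\langle z_{t_0},x_{t_0}\rangle=0$. In later rounds of the phase,
$$\langle z_t,x_t\rangle=\rho\langle z_{t-1},x_{t-1}\rangle+\langle z_t,\Delta_t\rangle.$$
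Unrolling this recursion and using $\sum_{i\ge0}\rho^i=\Lambda$,
$$\sum_t\langle z_t,x_t\rangle\ge-\Lambda\sum_{t\text{ short}}|\langle z_t,\Delta_t\rangle|.\tag{14}$$

**The size of $S_T$.** Within a phase, let $v_i$ be the sum of the first $i$ answers, and let $g_i=\langle z_{t_0+i-1},v_i\rangle$. Then $g_1=\frac14$ and $g_{i+1}=\rho g_i+\frac14$, so $g_i=\frac\Lambda4(1-\rho^i)$. Hence
$$\|v_i\|^2-\|v_{i-1}\|^2=2g_i-\tfrac14\ge\tfrac14,\qquad\|v_l\|^2\ge\frac{l(2\Lambda-1)}4-\frac{\Lambda^2}2.$$
Each phase sum is orthogonal to the sum of all earlier answers, so the squared norms add. In particular, $\|S_T\|^2\ge T/4$. Using (11) and $\Lambda^2\le m/4$,
$$J\le T/m\quad\Longrightarrow\quad\|S_T\|^2\ge(\Lambda/2-1)T.\tag{15}$$

Next, consider the last phase that uses a given $E_j$. At its start, the choice of $j$ ensures
$$\|P_jS_{t_0-1}\|^2\le\|S_{t_0-1}\|^2/K\le\|S_T\|^2/K.$$
The phase adds a vector of norm at most $m/2$. Therefore
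$$\|P_j\hat u\|\le\epsilon^2+m/\sqrt T.\tag{16}$$
If $E_j$ is never used, (16) is trivial.

**Baselines.** Take the unit vectors $u_i=\sqrt{1-\epsilon^2}\,\hat u+\epsilon b_i$. Then $-\langle S_T,\bar u\rangle=\sqrt{1-\epsilon^2}\,\|S_T\|$.

For a short round $t$ in a phase starting at $t_0$, we have $\|x_{t-1}-x_{t_0}\|\le m\delta_*$. Also, $z_t$ is orthogonal to $x_{t_0}$ and to every $b_i$. By (16),
$$|\langle z_t,u_i-x_{t-1}\rangle|\le\tfrac12\big(\epsilon^2+m/\sqrt T+m\delta_*\big)\le\epsilon^2.\tag{17}$$

**The cost of moving.** Suppose $\delta_t>0$. Any three candidates form an equilateral triangle of height greater than $\epsilon$. By Lemma 6, all but at most two candidates are at distance at least $\epsilon/2$ from the line through $x_{t-1}$ and $x_t$. Call these *good*. They make up a fraction at least $1-2\epsilon$ of the candidates. By (10), each satisfies $d\ge\epsilon/2$ and $hd\ge\epsilon\delta_t/2$.

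If $t$ is long, use Lemma 4 for every good candidate. This gives $\Gamma_t\ge\epsilon\delta_*/16$.

If $t$ is short, fix a good candidate and write $\Delta_t=-ae-he'$ as in Appendix A.7. By (17),
$$|\langle z_t,\Delta_t\rangle|\le\frac h2+\frac{\delta_t\epsilon^2}d\le(1+4\epsilon)\frac h2.$$
Use Lemma 5 with $\tau=\epsilon$ and $\lambda=1/(2h(1+2\epsilon))$. Then $\|G_t^i\|\le\frac12$ and
$$r(G_t^i;x_{t-1},x_t,u_i)\ge\frac h{2(1+2\epsilon)}\ln\frac{\epsilon^2T^{1/2-\epsilon}}8\ge\frac{(1-4\epsilon)\ln T}{2(1+2\epsilon)(1+4\epsilon)}\,|\langle z_t,\Delta_t\rangle|.$$
Since
$$\frac{(1-2\epsilon)(1-4\epsilon)}{(1+2\epsilon)(1+4\epsilon)}\ge1-12\epsilon,$$
averaging over the candidates gives $\Gamma_t\ge\Lambda|\langle z_t,\Delta_t\rangle|$. This also holds when $\delta_t=0$.

**Conclusion.** The short rounds cancel the right side of (14), so (12) becomes
$$R\ge\sqrt{1-\epsilon^2}\,\|S_T\|+\epsilon J\delta_*/16.$$
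If $J>T/m$, the second term exceeds $\epsilon T^{1/2+\epsilon}/(16m)\ge\sqrt{T\ln T}$. Otherwise, (15) gives
$$R\ge\sqrt{(1-\epsilon^2)(\Lambda/2-1)T}\ge\tfrac12(1-13\epsilon)\sqrt{T\ln T}.$$
The requirements on $n$ and $T$ depend only on $\epsilon$, which can be taken arbitrarily small. Together with Appendix A.6, this proves Theorem 4. $\square$
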